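# Deterministic Noisy Binary Search in Graphs via Lipschitz Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph binary search, a query to a vertex returns a neighbor on a shortest path to a hidden target, and each reply is wrong with probability $p<\frac12$. Query-optimal strategies ask about medians. Computing a median from all distances takes quadratic time, and the known near-linear substitute, due to Dereniowski, Łukasiewicz and Uznański, relies on random sampling.

We remove the randomness. We give a deterministic strategy whose number of queries is optimal, including the leading constant, and whose total running time is $m^{1+o(1)}$ on graphs with $m$ edges. It needs no distance oracle. It applies to every graph if ties between shortest paths are broken in a known order, and to graphs of maximum degree $\Delta=n^{o(1)}$ if they are broken adversarially. For adversarial ties and arbitrary degrees we give a tradeoff between time and queries. We also show that deterministic median approximation with a distance oracle has complexity $n^{1+o(1)}\Delta$, which is tight up to the $n^{o(1)}$ factor.

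The main tool is a general theorem on local search. On bounded-degree graphs, finding an approximately stationary vertex of a Lipschitz function takes $\exp\big(\Theta(\sqrt{\log n\log\log n})\big)$ evaluations in the worst case. The upper bound is deterministic, and the lower bound holds for randomized algorithms.

## 1 Introduction

Searching with unreliable answers goes back to the games of Rényi and Ulam. Onak and Parys [18] moved binary search from linear orders to trees, and Emamjomeh-Zadeh, Kempe and Singhal [13] moved it to arbitrary graphs.

> **Problem formulation.** A connected undirected graph $G=(V,E)$ has $n$ vertices, $m$ edges, maximum degree $\Delta$, and edge lengths between $1$ and $n^{O(1)}$. One vertex $v^*$ is the unknown *target*. The correct reply to a query $q$ is $q$ if $q=v^*$, and otherwise a neighbor of $q$ that starts a shortest path to $v^*$. Independently for each query, with a known probability $p=\frac12-\varepsilon$, the reply is instead an arbitrary member of the closed neighborhood of $q$. A *strategy* asks queries adaptively and then names the target.

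Unless stated otherwise, *ties* between several correct replies are broken adversarially. We say that ties are *ordered* if every vertex has a known order of its neighbors and the first admissible one is the correct reply. Graphs with unique shortest paths are a special case.

The query complexity is $(1+o(1))\log_2 n/(1-H(p))$, where $H$ is the binary entropy [9, 11, 13]. The strategies attaining it are deterministic, but they compute medians at a cost of order $n^2$ per query. Dereniowski, Łukasiewicz and Uznański [10] kept $O(\varepsilon^{-2}\log n)$ queries and reduced the cost to $O(\varepsilon^{-1}n\log n)$ per query, given a distance oracle, by taking the median of a random sample. They asked about tradeoffs between time and queries, and about lower bounds. We study these questions through the following one.

> **Research question.** Is random sampling necessary for a query-optimal search to run in almost-linear time?

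The graph is given by adjacency lists, and arithmetic has unit cost. A *sweep* computes the distances from one vertex to all others. We set $\sigma=n$ if a distance oracle is available, as in [10], and $\sigma=m$ otherwise. A sweep thus takes $O(\sigma\log n)$ time.

### 1.1 Motivation

In interactive learning [12] the vertices are hypotheses, and the graph can be very large. One then wants a strategy that is fast and whose only possible source of failure is the noise in the replies.

The obvious routes to such a strategy are blocked. An exact median of a sparse graph needs $n^{2-o(1)}$ time under the Hitting Set Conjecture [1]. A deterministic algorithm with $o(n^2)$ distance lookups cannot approximate a metric median within a constant factor below $4$ [7]. Even a $(1+\gamma)$-approximate median can be a poor query [8]. A local minimum of the sum of distances would suffice, but general local search needs about $\sqrt n$ evaluations already on constant-degree expanders [4].

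Our starting point is the observation from [10] that an *approximate* local minimum is enough. We show that this relaxation reduces the complexity of local search to $n^{o(1)}$ on every bounded-degree graph.

### 1.2 Our Results and Techniques

Let $d$ be the graph distance, and write
$$L=\exp\sqrt{\ln n\,\ln\ln n},\qquad\text{so that } L^{O(1)}=n^{o(1)}.$$
A function $F:V\to\mathbb R$ is *Lipschitz* if $|F(x)-F(y)|\le d(x,y)$ for all $x,y$. A vertex $x$ is *$\delta$-stationary* if no neighbor $y$ has $F(y)\le F(x)-\delta\, d(x,y)$.

**Theorem 1.1.** *Fix $0<\delta\le\frac14$. On every graph, a $\delta$-stationary vertex of a Lipschitz function can be found deterministically with $\Delta L^{O(1)}$ evaluations. There are unweighted graphs with at most $n$ vertices and $\Delta\le4$ on which every randomized algorithm with success probability at least $\frac12$ needs $L^{\Omega(1)}$ evaluations.*

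A vertex $u$ is *consistent* with a reply $v$ to a query $q$ if that reply would be correct for the target $u$. Let $N(q,v)$ be the set of consistent vertices. For nonnegative weights $\omega(u)$ with total $\omega>0$, a vertex $q$ is *$\delta$-close to a median* [10] if $\omega(N(q,v))\le(\frac12+\delta)\omega$ for every neighbor $v$.

**Theorem 1.2.** *For $\delta\ge1/\log^{O(1)}n$, a vertex $\delta$-close to a median can be found deterministically in time $\sigma\Delta L^{O(1)}$, and in time $mL^{O(1)}$ if ties are ordered.*

*For unweighted graphs the first bound holds even if the distance oracle is the only access to the graph. In that model, for $\delta<\frac16$ and $4\le\Delta\le n/5$, every deterministic algorithm needs $\Omega(n\Delta)$ oracle calls.*

Sampling solves the same problem with $O(\delta^{-2}n\log n)$ oracle calls [10]. So for median approximation, randomness saves a factor of $\Delta$, up to $n^{o(1)}$. Our main result on searching is the following.

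**Theorem 1.3.** *Fix $0\le p<\frac12$ and let $n^{-O(1)}\le\alpha\le\frac12$. There is a deterministic strategy that finds the target with probability at least $1-\alpha$ after*
$$\frac{\log_2 n+O\big(\sqrt{\log n\log(1/\alpha)}\big)}{1-H(p)}$$
*queries. For $p=0$ it always succeeds after $\lceil\log_2 n\rceil$ queries. Its total running time is $\sigma\Delta L^{O(1)}$. If ties are ordered, the time is $mL^{O(1)}$ on every graph.*

For $p>0$ this is the query bound obtained in [11] with exact medians. The exponent of $n$ in the running time is optimal on bounded-degree graphs. To see this, present a path whose vertex names are assigned from left to right as they are first mentioned, and put the target at the right end. A deterministic strategy needs $\Omega(n)$ operations to learn its name.

The lower bound of Theorem 1.2 concerns medians, and a search can avoid computing them. This gives subquadratic strategies for arbitrary degrees and adversarial ties.

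**Theorem 1.4.** *Fix $0\le p<\frac12$. There are deterministic strategies that find the target with probability at least $1-n^{-3}$ and use*

1. *$O(\log n)$ queries and time $\sigma n^{1/2+o(1)}$, on every unweighted graph;*
2. *$\log^{O(h)}n$ queries and time $\sigma n^{1/h}\log^{O(h)}n$, on every graph and for every integer $h\ge1$.*

All upper bounds come from one recursive procedure. A call at scale $r$ has to travel distance $r$ while decreasing $F$ at a prescribed slope, and it does so by chaining calls at a smaller scale. By itself this would save nothing over plain descent. Before chaining, however, we evaluate $F$ near every place that holds an $n^{-1/h}$ fraction of the current ball, and we jump to the best such place. After the first recursive call, the search is lower than all these crowded places and cannot come back to them. Later calls therefore work in balls with $n^{1/h}$ times fewer vertices. Such a loss of volume can occur fewer than $h$ times, so the recursion tree has very little branching.

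### 1.3 Related Work

The closest work is [10]. We take from it the notion of $\delta$-closeness and the plan of reaching it by approximate local minimization of the sum of distances. Sampling and local search were combined earlier by Emamjomeh-Zadeh and Kempe [12], and sampling for metric medians is due to Indyk [15]. Deligkas, Mertzios and Spirakis [8] showed that an approximately balanced query suffices in the absence of noise. Our first generic strategy is the Bayesian strategy of [9, 11], analyzed with some slack in the balance. We know of no earlier deterministic subquadratic strategy with $O(\log n)$ queries, even for bounded-degree graphs.

Aldous [2] starts local search from the best vertex of a random sample. Our jump to the best crowded place can be seen as a deterministic, multiscale version of that idea. Other general upper bounds use separators [5, 16], and they are polynomial in $n$ on expanders.

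Penalizing a function by the distance from a base point is the idea behind Ekeland's variational principle. The relation $F(y)\le F(x)-\theta\, d(x,y)$, with $\theta$ changing slightly between scales, is used by Hollender and Zampetakis [14], following Bubeck and Mikulincer [6], to trap gradient flows in fixed dimension. Our volume argument needs no assumption on dimension.

Locating crowded places is a form of $1$-center clustering with outliers, for which Narayanan [17] gave deterministic algorithms. Section 4 uses a merging scheme in the same spirit, together with Awerbuch's ball growing [3].

### 1.4 Outline

Section 2 gives two generic strategies that leave the choice of queries open. Section 3 presents the descent procedure, and Section 4 implements its subroutine. Section 5 contains the lower bounds. Section 6 assembles the main theorems.

## 2 The Generic Strategies

Define the Lipschitz function
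$$\Phi(x)=\frac1\omega\sum_{u\in V}\omega(u)\,d(x,u).$$
One sweep evaluates it. The next fact is the usual bisection argument [10, 13].

**Observation 2.1.** *If a neighbor $v$ of $q$ has $\omega(N(q,v))\ge(\frac12+\delta)\omega$, then $\Phi(v)\le\Phi(q)-2\delta\,d(q,v)$.*

Indeed, moving from $q$ to $v$ shortens the distance to each vertex of $N(q,v)$ by $d(q,v)$. It lengthens every other distance by at most that amount.

> **Algorithm Bayes-Search$(\tau)$.** Set $\delta=1/(3\tau)$ and all weights to $1/n$. Repeat the following $\tau$ times.
>
> 1. If some vertex is *heavy*, that is, has more than half of the total weight, query it. Otherwise query a vertex $\delta$-close to a median.
> 2. Multiply the weights of consistent vertices by $1-p$, and all other weights by $p$.
>
> Return a vertex of maximum weight.

**Lemma 2.2.** *At the end of Bayes-Search, the second largest weight is less than $2^{-\tau}$.*

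*Proof.* Let $a$ be the largest weight and $b$ the sum of the others. Put $\Psi=a+b$ if $a\le b$, and $\Psi=2\sqrt{ab}$ otherwise. Then $\Psi\le\omega$, and $\Psi$ is at least twice the second largest weight. We claim that each step multiplies $\Psi$ by at most $\frac12+\delta$. The lemma follows, since initially $\Psi\le1$ and $(1+2\delta)^\tau\le e^{2/3}<2$.

If no vertex is heavy, then $\Psi=\omega$ and every reply is consistent with weight at most $(\frac12+\delta)\omega$. The new total weight is at most $\big(p+(1-2p)(\frac12+\delta)\big)\omega\le(\frac12+\delta)\omega$.

Now suppose that the queried vertex $q$ is heavy. If the reply is $q$, the pair $(a,b)$ becomes $((1-p)a,\,pb)$. Otherwise $q$ gets weight $pa$, and the other vertices get at most $(1-p)b$ in total. Whenever $q$ stays heavy, $\Psi$ is therefore multiplied by at most $\sqrt{p(1-p)}\le\frac12$.

If $q$ stops being heavy, then $pa\le(1-p)b$, so $p\sqrt a\le(1-p)\sqrt b$. Hence
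$$pa+(1-p)b-\sqrt{ab}=(\sqrt a-\sqrt b)\big(p\sqrt a-(1-p)\sqrt b\big)\le0 .$$
The new total weight, and so the new $\Psi$, is at most $\sqrt{ab}=\Psi/2$. ∎

The second strategy lets the replies reveal descent directions. A *poll* of $x$ consists of $s$ queries to $x$. If some reply $v\ne x$ has $\omega(N(x,v))\ge(\frac12+\frac\varepsilon4)\omega$, the poll returns $v$. Otherwise it *accepts*. By Observation 2.1, a returned vertex satisfies $\Phi(v)\le\Phi(x)-\frac\varepsilon2d(x,v)$, whether or not the reply was correct.

> **Algorithm Poll-Search$(T)$.** Set $s=\lceil2\varepsilon^{-2}\ln(24T/\varepsilon)\rceil$ and all weights to $1/n$. Perform $J=\lceil216\varepsilon^{-1}\ln n\rceil$ *phases* of the following form.
>
> 1. Keeping the weights fixed, make at most $T$ polls, the last of which accepts.
> 2. Let $M$ be the set of vertices consistent with at least $(\frac12+\frac\varepsilon2)s$ replies of the last poll. Halve the weights outside $M$.
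>
> Return a vertex of maximum weight.

**Lemma 2.3.** *For any rule that implements step 1, Poll-Search returns the target with probability at least $1-n^{-3}$. For fixed $p$ it asks $O(T\log(2T)\log n)$ queries.*

*Proof.* Call a phase *bad* if one of its polls has fewer than $(\frac12+\frac\varepsilon2)s$ correct replies. By Hoeffding's inequality this has probability at most $Te^{-s\varepsilon^2/2}\le\varepsilon/24$, conditionally on any earlier history. By the Chernoff bound, the number $J'$ of bad phases is at most $\varepsilon J/12$, except with probability $e^{-\varepsilon J/72}\le n^{-3}$.

Consider the ratio $\omega(V\setminus\{v^*\})/\omega(v^*)$. It starts below $n$, and a bad phase at most doubles it. In any other phase $v^*\in M$. Let $x$ be the vertex of the last poll.

- If $x\in M$, then most replies equal $x$. So $M=\{x\}=\{v^*\}$ and the ratio is halved.
- If $x\notin M$, only replies different from $x$ are consistent with vertices of $M$. Averaging over the replies gives $(\frac12+\frac\varepsilon2)\,\omega(M)\le(\frac12+\frac\varepsilon4)\omega$, so $\omega(M)\le(1-\frac\varepsilon3)\omega$. The numerator then loses at least $\varepsilon\omega/6$, and the denominator is unchanged.

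In both cases the ratio is multiplied by at most $1-\varepsilon/6$. Its final logarithm is at most
$$\ln n-\tfrac\varepsilon6(J-J')+J'\ln2\le\ln n-\tfrac{\varepsilon J}{12}<0 .$$
So the target ends with more than half of the weight. ∎

## 3 Descent Guarantees

Fix a Lipschitz function $F$ and $0<\delta\le1$. A *test* is any procedure that, given $x$, either *accepts* or returns a vertex $y\ne x$ with
$$F(y)\le F(x)-\delta\,d(x,y).$$
Its answers may be adversarial and may differ between calls.

**Theorem 3.1.** *For every integer $h\ge1$ and starting vertex $x_0$, a deterministic algorithm reaches an accepting test after at most $T=(\delta^{-1}\log n)^{O(h)}$ tests. It makes $O(n^{1/h}T)$ evaluations of $F$ and spends $O(\sigma n^{1/h}T)$ further time. Every tested vertex $x$ has $F(x)\le F(x_0)$.*

Write $B(x,r)=\{u:d(x,u)<r\}$ and $\beta=4\log_2n+4$. We use the following subroutine, which is proved in Section 4.

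**Lemma 3.2.** *Given a nonempty $S\subseteq V$, a radius $\rho>0$ and an integer $K\ge1$, one can deterministically compute a set $\mathrm{Anchors}(S,\rho,K)$ of at most $4K$ vertices with the following property. Every vertex $w$ with $|B(w,\rho)\cap S|\ge|S|/K$ is within distance $\beta\rho$ of this set. The time is $O(\sigma K\log n)$.*

Let $D=n^{O(1)}$ be an upper bound on the diameter. Set
$$k=\lfloor\log_2D\rfloor+1,\quad \lambda=\frac\delta{2k},\quad \theta_j=\delta-j\lambda,\quad R=\frac{5\beta}\lambda,\quad r_j=R^j,\quad K=\lceil n^{1/h}\rceil .$$
For $0\le j\le k$ we have $\delta/2\le\theta_j\le1$. The algorithm is the call Descend$(k,x_0)$.

> **Algorithm Descend$(j,x)$.**
>
> 1. If $j=0$, test $x$. If the test accepts, stop the entire computation. Otherwise return the vertex given by the test.
> 2. $A\gets\{x\}\cup\mathrm{Anchors}(B(x,2r_j),\,2r_{j-2},\,K)$.
> 3. $z\gets$ a minimizer over $A$ of $\widehat F(\cdot)=F(\cdot)+\theta_j\,d(x,\cdot)$.
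> 4. While $d(x,z)<r_j$, set $z\gets$ Descend$(j-1,z)$.
> 5. Return $z$.

In a call with $j\ge1$, let $z_0,z_1,\dots$ be the successive values of $z$. The recursive call made at $z_i$ is *child number $i$*. A call *visits* the vertex it returns and, if $j\ge1$, all its vertices $z_i$.

**Lemma 3.3.** *Consider a call $(j,x)$.*

1. *Every vertex $w$ that it visits satisfies $F(w)+\theta_jd(x,w)\le F(x)$. If it returns $w$, then $d(x,w)\ge r_j$.*
2. *If its child number $i$ visits $w$, then $\widehat F(w)\le\widehat F(z_i)-\lambda\,d(z_i,w)$. In particular, $\widehat F(z_{i+1})\le\widehat F(z_i)-\lambda r_{j-1}$.*
3. *All its child numbers are less than $2R/\delta$.*

*Proof.* We use induction on $j$. For $j=0$, part 1 is the definition of a test, because distinct vertices are at distance at least $1=r_0$.

Let $j\ge1$. Part 1 for the child and the triangle inequality give
$$\widehat F(w)\le F(z_i)-\theta_{j-1}d(z_i,w)+\theta_j\big(d(x,z_i)+d(z_i,w)\big)=\widehat F(z_i)-\lambda\,d(z_i,w).$$
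This is part 2. Since $x\in A$, we have $\widehat F(z_0)\le\widehat F(x)=F(x)$. Part 1 now follows from part 2 and the loop condition.

Each child that returns decreases $F$ by at least $\delta r_{j-1}/2$, so $F(z_i)\le F(x)-i\delta r_{j-1}/2$. If child number $i$ exists, then $d(x,z_i)<r_j$, so $F(z_i)>F(x)-r_j$. This gives part 3. ∎

The *volume* of a call $(j,x)$ is $|B(x,2r_j)|$. The ball of a child lies inside the ball of its parent, because $d(x,z_i)<r_j$ and $2r_{j-1}\le r_j$. The next lemma is the heart of the argument.

**Lemma 3.4.** *Suppose that $(j-1,z_i)$ is child number $i\ge1$ of $(j,x)$, and that $(j-2,w)$ is any child of $(j-1,z_i)$. Then the volume of $(j-2,w)$ is less than $1/K$ times the volume of $(j,x)$.*

*Proof.* Let $\widehat F$ and $A$ be those of the call $(j,x)$. By Lemma 3.3(2) and $i\ge1$,
$$\widehat F(w)\le\widehat F(z_i)\le\widehat F(z_0)-\lambda r_{j-1}.$$
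If the claim fails, then $B(w,2r_{j-2})$ contains at least a $1/K$ fraction of $B(x,2r_j)$. By Lemma 3.2, some $a\in A$ has $d(a,w)\le2\beta r_{j-2}$. The function $\widehat F$ changes by at most twice the distance, and $\lambda r_{j-1}=5\beta r_{j-2}$. Hence
$$\widehat F(a)\le\widehat F(z_0)-5\beta r_{j-2}+4\beta r_{j-2}<\widehat F(z_0).$$
This contradicts the choice of $z_0$. ∎

*Proof of Theorem 3.1.* Identify each call with its *address* $(i_1,\dots,i_t)$, the sequence of child numbers leading to it from the top call. Here $t\le k$. Let $n\ge s_0\ge s_1\ge\dots\ge s_t\ge1$ be the volumes along this path.

If $i_e\ne0$ and $e<t$, Lemma 3.4 gives $s_{e+1}<s_{e-1}/K$. For positions $e$ of the same parity, these losses concern disjoint parts of the path and therefore multiply. Since $K^h\ge n$, each parity has at most $h-1$ such positions. So an address has fewer than $2h$ nonzero entries. By Lemma 3.3(3), the number of calls is at most
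$$(k+1)\,(1+2kR/\delta)^{2h}=(\delta^{-1}\log n)^{O(h)}.$$

The top call cannot return, because $r_k>D$. The computation therefore stops at an accepting test. Apart from its children, each call performs either one test, or one sweep, one computation of anchors and $O(K)$ evaluations. Logarithmic factors are absorbed in $T$. Finally, by Lemma 3.3(1), the value of $F$ at the argument of a call never exceeds its value at the argument of the parent. ∎

Taking $h=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$ gives the form that we use most.

**Corollary 3.5.** *If $\delta\ge1/\log^{O(1)}n$, an accepting test is reached with $L^{O(1)}$ tests and evaluations, and $\sigma L^{O(1)}$ further time.*

## 4 Computing the Anchors

We prove Lemma 3.2 separately in the two models. Call $w$ *crowded for $X$* if $|B(w,\rho)\cap X|\ge|X|/K$.

**With a distance oracle.** Given a nonempty set $X$ with $|X|\le2^i$, we construct at most $K$ vertices such that every $w$ crowded for $X$ is within $(2i+1)\rho$ of one of them. Taking $X=S$ and $i=\lceil\log_2|S|\rceil$ proves the lemma.

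If $|X|=1$, return $X$. Otherwise split $X$ into two halves of size at most $2^{i-1}$ and recurse. This gives at most $2K$ candidates. For each candidate $a$, compute
$$Y_a=\{u\in X:d(a,u)\le2i\rho\}.$$
Scan the candidates. Keep $a$ if $Y_a$ has at least $|X|/K$ elements outside the sets of the candidates kept so far. At most $K$ candidates are kept.

A vertex $w$ crowded for $X$ is crowded for one of the halves. So some candidate $a$ has $d(w,a)\le(2i-1)\rho$, and $B(w,\rho)\cap X\subseteq Y_a$. If $a$ is kept, we are done. If not, some element of $B(w,\rho)\cap X$ lies in $Y_{a'}$ for a kept candidate $a'$, and then $d(w,a')\le(2i+1)\rho$.

A merge costs $O(K|X|)$, so the total time is $O(Kn\log n)$. The adjacency lists are not used.

**Without an oracle.** Give each vertex the mass
$$\mu(v)=\frac{\deg(v)}{2m}+\frac{[v\in S]}{|S|},$$
so that $\mu(V)=2$. Start with $U=V$ and repeat the following while $U\neq\emptyset$. Pick $c\in U$, and let $U_i$ be the set of vertices within distance $2i\rho$ of $c$ in $G[U]$. Take the least $i\ge0$ with $\mu(U_{i+1})\le2\mu(U_i)$. Record $U_{i+1}$ as a *cluster* with center $c$, and delete $U_i$ from $U$.

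Since $\mu(c)\ge1/(2m)$, we have $2^i\le4m\le2n^2$. So each cluster lies within distance $2(i+1)\rho\le\beta\rho$ of its center. The deleted sets are disjoint, so the clusters have total mass at most $4$. Output the centers of the clusters of mass at least $1/K$. There are at most $4K$ of them.

Let $w$ be crowded for $S$, and consider the first deleted set that meets $B(w,\rho)$. Just before this deletion the whole ball lies in $U$. Any two of its vertices are joined inside it, through $w$, by a path shorter than $2\rho$. The recorded cluster therefore contains the ball. It has mass at least $1/K$ and contains $w$, as required.

A truncated run of Dijkstra's algorithm grows a cluster in time $O(\log n)$ times the sum of its degrees. The total time is $O(m\log n)$. ∎

## 5 Lower Bounds

### 5.1 Lipschitz functions

The construction has the same shape as the recursion of Section 3. Fix $K=2^\kappa$ with $\kappa\ge1$, and put $\rho_k=16^k\kappa$. For $k,h\ge0$ we define an unweighted graph $G_{k,h}$ with a root and a set of *terminals*. We also define a random Lipschitz function $F$ on it, together with a terminal called the *sink*. The following properties hold by induction.

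- (a) All degrees are at most $4$. The root has degree $2$, and the $K^{\min(k,h)+1}$ terminals have degree $1$.
- (b) Every vertex is within distance $\rho_k$ of the root, and there are at most $18^k\kappa K^{h+2}$ vertices.
- (c) $F(\mathrm{root})=0$, and every vertex except the sink has a neighbor where $F$ is smaller by at least $\frac14$.

If $k=0$ or $h=0$, take a complete binary tree of depth $\kappa$ whose terminals are its leaves. Choose the sink uniformly among them, and let $F=d(\cdot,\mathrm{sink})-\kappa$.

**The graph.** For $k,h\ge1$, write $\rho=\rho_{k-1}$. Take a copy $A$ of $G_{k-1,h}$ and copies $B_1,\dots,B_K$ of $G_{k-1,h-1}$, and connect them as follows.

- Make each terminal $z$ of $A$ the root of a new complete binary tree $O_z$, with leaves $o(z,i)$ for $1\le i\le K$.
- Make the root of each $B_i$ the root of a new complete binary tree $I_i$, with leaves $e(z,i)$ indexed by the terminals $z$ of $A$. Its depth is at most $k\kappa\le\rho$.
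- Join each $o(z,i)$ to $e(z,i)$ by a new path of length $12\rho$.

The root is that of $A$, and the terminals are those of $B_1,\dots,B_K$.

Property (a) is immediate. The distance from the root to any vertex is at most $\rho+\kappa+12\rho+\rho+\rho\le\rho_k$. The new trees and paths have at most $K^{h+2}(12\rho+4)\le16^k\kappa K^{h+2}$ vertices. The copies have at most $2\cdot18^{k-1}\kappa K^{h+2}$ vertices. This gives (b).

**The function.** Independently draw a function $F_A$ on $G_{k-1,h}$ with sink $z^*$, a uniform index $i^*$, and a function $F_B$ on $G_{k-1,h-1}$. Define $F$ by the table below, where depths and distances are measured within the part in question.

| Part | Value of $F$ |
|---|---|
| $A$ | $F_A$ |
| $O_z$, $z\ne z^*$ | $F_A(z)+\mathrm{depth}$ |
| $O_{z^*}$ | $F_A(z^*)-\kappa+d(\cdot,o(z^*,i^*))$ |
| $I_i$, $i\ne i^*$ | $6\rho-\mathrm{depth}$ |
| $B_i$, $i\ne i^*$ | $6\rho+d(\cdot,\text{root of }B_i)$ |
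| $I_{i^*}$ | $-6\rho+\mathrm{depth}$ |
| $B_{i^*}$ | $-6\rho+F_B$ |

On each new path, interpolate linearly between its ends. The sink is the sink of $F_B$ in $B_{i^*}$.

We have $|F(o(z,i))|\le2\rho$ and $5\rho\le|F(e(z,i))|\le6\rho$. So each path has slope between $\frac14$ and $\frac34$ in absolute value, and $F$ is Lipschitz. A path descends toward $I_i$ if $i=i^*$, and toward $O_z$ otherwise.

To check (c), we list the directions of descent. For $i\neq i^*$, the function descends through $B_i$ to its root, then through $I_i$ to its leaves, and then along the paths. For $z\neq z^*$, it descends through $O_z$ to $z$. In $A$ it descends to $z^*$ by induction, and in $O_{z^*}$ it descends to $o(z^*,i^*)$. From there it follows the path to $I_{i^*}$, descends to the root of $I_{i^*}$, and continues as $F_B$.

Define $c(k,h)=1$ if $kh=0$, and $c(k,h)=c(k-1,h)+c(k-1,h-1)$ otherwise. By induction,
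$$\binom kh\le c(k,h)\le(k+1)^h .$$

**Lemma 5.1.** *A deterministic algorithm making at most $c(k,h)$ evaluations evaluates $F$ at the sink with probability at most $c(k,h)^2/K$.*

*Proof.* The base case is clear. Otherwise put $a=c(k-1,h)$ and $b=c(k-1,h-1)$. Call a vertex *revealing* if it is of one of two kinds:

1. it lies in $O_{z^*}$ or on a new path starting there;
2. it lies in $B_{i^*}$, in $I_{i^*}$, or on a new path ending in $I_{i^*}$.

Define $F^\circ$ in the same way as $F$, but use the rows for $z\ne z^*$ and $i\ne i^*$ everywhere. Then $F^\circ=F$ at all non-revealing vertices.

Run the algorithm for $a$ evaluations on $F^\circ$. Each evaluation can be simulated with at most one evaluation of $F_A$. For a vertex in $O_z$ or on a path starting there, we evaluate $F_A(z)$. By induction, this run meets a vertex of the first kind with probability at most $a^2/K$. The run is independent of $i^*$, so it meets a vertex of the second kind with probability at most $a/K$.

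The runs on $F$ and on $F^\circ$ agree until the first revealing vertex is met. So, except with probability $(a^2+a)/K$, the true run makes at most $b$ evaluations in $B_{i^*}$.

Now condition on $F_A$ and $i^*$. This fixes $F$ outside $B_{i^*}$, and the first $b$ evaluations inside $B_{i^*}$ form an algorithm for $F_B$. By induction, they include the sink with probability at most $b^2/K$. Finally, $a^2+a+b^2\le(a+b)^2$. ∎

### 5.2 Deterministic median approximation

**Lemma 5.2.** *Let $\delta<\frac16$ and $4\le\Delta\le n/5$. Consider unweighted graphs with at most $n$ vertices and maximum degree at most $\Delta$, accessed only through a distance oracle. Finding a vertex $\delta$-close to a median deterministically requires $\Omega(n\Delta)$ oracle calls.*

*Proof.* Put $g=\lfloor\Delta/2\rfloor$. Let $Y$ be a tree whose root $r$ has three children, each of them the root of a complete binary tree of the same depth $t$. Take the Cartesian product of $Y$ with a $g$-clique, and write its vertices as $(y,a)$ with $y\in Y$ and $1\le a\le g$.

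For each leaf of $Y$ add $g$ new vertices. Let $W$ be the set of all new vertices, and let $\ell(w)$ be the leaf that $w\in W$ belongs to. Let $X$ be a binary $g\times W$ matrix that has an all-ones row $a^*$. Join $w$ to $(\ell(w),a)$ exactly when $X_{aw}=1$. The weights $\omega$ are uniform on $W$ and zero elsewhere.

All degrees are at most $2g$. Choose the largest $t$ for which the graph has at most $n$ vertices. Then $|W|>n/6$.

The neighbors of each $w\in W$ form a clique, so no shortest path has an inner vertex in $W$. For $w\neq w'$ in $W$ we get
$$\begin{aligned}
d((y,a),(y',a'))&=d_Y(y,y')+[a\ne a'],\\
d((y,a),w)&=d_Y(y,\ell(w))+2-X_{aw},\\
d(w,w')&=d_Y(\ell(w),\ell(w'))+2 .
\end{aligned}$$
Thus an oracle call depends on at most one entry of $X$.

Suppose that every row other than $a^*$ has at most $|W|/3$ ones. Then every vertex except $(r,a^*)$ has a neighbor that is closer to at least two thirds of $W$:

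- for $(y,a)$ with $y\ne r$, take $(y',a)$, where $y'$ is the parent of $y$;
- for $(r,a)$ with $a\ne a^*$, take $(r,a^*)$;
- for $w\in W$, take $(\ell(w),a^*)$.

So $(r,a^*)$ is the only valid output.

The adversary answers $1$ for the first $|W|/3$ distinct entries requested in each row, and $0$ for later ones. After fewer than $(g-1)|W|/3$ calls, at least two rows contain no revealed zero. Either of them can be completed to the all-ones row, with all other unknown entries set to zero. The two completions have different valid outputs, so the algorithm fails on one of them. ∎

## 6 Proofs of the Main Theorems

*Proof of Theorem 1.1.* For the upper bound, apply Corollary 3.5 with the test that evaluates $F$ at $x$ and at all its neighbors, and accepts exactly when $x$ is $\delta$-stationary.

For the lower bound, write $\nu=\log_2n$. Take $k=\lfloor\nu/10\rfloor$ and $h=\lfloor\frac13\sqrt{\nu/\log_2\nu}\rfloor$, and let $K$ be the least power of two that is at least $4(k+1)^{2h}$. Then $18^k\le n^{0.42}$ and $\kappa K^{h+2}\le n^{2/9+o(1)}$. So $G_{k,h}$ has at most $n$ vertices when $n$ is large. Moreover,
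$$c(k,h)\ge(k/h)^h=L^{\Omega(1)}.$$
By property (c), only the sink can be $\delta$-stationary. Consider an algorithm with fewer than $c(k,h)$ evaluations, and let it spend one more on its output. By Lemma 5.1 it succeeds with probability at most $\frac14$ for every fixing of its random bits. Hence it succeeds with probability at most $\frac14$ on some function. ∎

*Proof of Theorem 1.2.* The lower bound is Lemma 5.2. For the upper bounds, assume $\delta\le\frac12$ and apply Corollary 3.5 to $F=\Phi$. The test at $q$ computes $\omega(N(q,v))$ for all neighbors $v$. It returns a neighbor for which this exceeds $(\frac12+\delta)\omega$, and it accepts if there is none. By Observation 2.1 this is a valid test, and an accepted vertex is $\delta$-close to a median.

For adversarial ties, the test takes $\Delta+1$ sweeps. In an unweighted graph the first sweep also identifies the neighbors of $q$, so the oracle alone suffices.

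For ordered ties, run Dijkstra's algorithm from $q$ and label each $u\ne q$ by the correct reply for the target $u$. This label is the first, in the order at $q$, among the labels of the shortest-path predecessors of $u$, where the predecessor $q$ contributes $u$ itself. The sets $N(q,v)$ are the label classes. The test thus takes $O(m\log n)$ time for any degree. ∎

*Proof of Theorem 1.3.* Run Bayes-Search$(\tau)$ and choose the queries by Theorem 1.2. By Lemma 2.2, the output is correct whenever the final weight of the target is at least $2^{-\tau}$.

For $p=0$ this weight is $1/n$, so $\tau=\lceil\log_2n\rceil$ suffices.

For $p>0$, put $\xi=\sqrt{\tau\ln(1/\alpha)/2}$. By Hoeffding's inequality, with probability at least $1-\alpha$ there are at most $p\tau+\xi$ erroneous replies. The weight of the target is then at least
$$\frac1n\,2^{-H(p)\tau}\Big(\frac p{1-p}\Big)^{\xi}.$$
It therefore suffices that
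$$(1-H(p))\,\tau\ge\log_2n+\xi\log_2\frac{1-p}p .$$
Since $\log(1/\alpha)=O(\log n)$, this holds for a value of $\tau$ as stated in the theorem.

In both cases $\tau=O(\log n)$, so $\delta=1/(3\tau)=\Omega(1/\log n)$ and Theorem 1.2 applies. Each weight update costs no more than one test. The factor $\tau$ is absorbed in $L^{O(1)}$. ∎

*Proof of Theorem 1.4.* Both strategies are instances of Poll-Search, so they are correct by Lemma 2.3. A poll costs $O(s)$ sweeps.

For part 2, implement each phase by Theorem 3.1 with $F=\Phi$ and $\delta=\varepsilon/2$, using polls as tests. Then $T=\log^{O(h)}n$, and both bounds follow.

For part 1, call a vertex *large* if its degree is at least $\sqrt n$. Greedily choose a maximal set $Z$ of large vertices at pairwise distance at least $3$. Their closed neighborhoods are disjoint, so $|Z|\le\sqrt n$, and $|Z|$ sweeps suffice to find $Z$. Every large vertex is within distance $2$ of $Z$.

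In each phase, evaluate $\Phi$ on $Z$ and start at a minimizer, or at any vertex if $Z$ is empty. Make up to $\lfloor4/\varepsilon\rfloor+1$ polls, each time moving to the returned neighbor. If a poll accepts, the phase ends. Otherwise $\Phi$ has dropped by more than $2$. The current vertex $x_0$ then has a smaller value of $\Phi$ than every large vertex.

From $x_0$, find a vertex $\frac\varepsilon8$-close to a median as in the proof of Theorem 1.2. By the last assertion of Theorem 3.1, no large vertex is tested. Each test therefore takes at most $\sqrt n+1$ sweeps, and the computation takes $\sigma\sqrt n\,L^{O(1)}$ time. Poll the resulting vertex. This poll must accept, because $\frac\varepsilon8<\frac\varepsilon4$.

Thus $T=\lfloor4/\varepsilon\rfloor+2$ is a constant. The strategy asks $O(\log n)$ queries and runs in time $\sigma n^{1/2+o(1)}$. ∎

## 7 Open Problems

For adversarial ties and large degrees, we obtain either $O(\log n)$ queries or almost-linear time, but not both at once. Can both be achieved deterministically, or is a tradeoff like the one in Theorem 1.4 necessary? Lemma 5.2 does not settle this, since it concerns medians and assumes that adjacency lists are unavailable.

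Theorem 1.1 shows that the overhead $L^{O(1)}$ cannot be avoided if $\Phi$ is treated as an arbitrary Lipschitz function. Can the fact that $\Phi$ is an average of distances reduce the overhead to a polylogarithmic factor?
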